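# Asymptotically exact likelihood and simulation for the complete mixed meta-model with a Matérn emulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regression function of a mixed model is expensive, it can be replaced by a Gaussian process emulator. Keeping the whole emulation error in the model makes all individuals dependent. Computation in this *complete mixed meta-model* was left open by Barbillon, Barthélemy and Samson. We solve it asymptotically when the observation times are common, the random effects have compact support, and the regression function is a realization of a known Matérn-type process. The complete likelihood equals an independent-individuals likelihood times an explicit correction, with vanishing relative error wherever it is not negligible. The individual parameters can be drawn jointly, without a Markov chain, with vanishing error in total variation. For $N$ individuals, a quasi-uniform design of $N^c$ points suffices, however small $c>0$ is, and it may be chosen sequentially from the data. This covers regimes in which one-at-a-time samplers have a vanishing spectral gap and the posterior of the regression function is asymptotically singular to every Gaussian measure. The main tool is an almost sure Markov inequality on the range of a Gaussian field.

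## 1 Introduction

Longitudinal data are commonly analysed with mixed-effects models whose regression function solves a differential equation. Estimation by the SAEM-MCMC algorithm (Kuhn and Lavielle, 2005) then requires a very large number of solver runs. Barbillon, Barthélemy and Samson (2015) replace the solver by a Gaussian process conditioned on a design of runs. Their *complete* mixed meta-model keeps the full covariance of the emulation error, and their *intermediate* model keeps only its diagonal.

Only the complete model reflects the fact that all individuals share the same emulation error. Its likelihood, however, is an integral over all individual parameters that does not factorize. In their experiments it was slower to fit than the exact model, and they set it aside. They concluded with two questions: how to simulate the dependent individuals, and what can be guaranteed when the design is reinforced during estimation.

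Our objective is to compute in the complete model itself. We assume common observation times, compactly supported random effects, and a regression function drawn from a Matérn-type process of smoothness $\nu$. Let $h$ be the covering distance of a quasi-uniform design. We give a likelihood formula and a direct sampler whose errors are at most $h^{\nu-o(1)}$ at every parameter of non-negligible likelihood. This is essentially the pointwise error of the emulator. It does not accumulate over individuals, whose number may be any fixed power of $1/h$. The result also holds for data-dependent designs, under a limit on local refinement.

Several lines of work are close to ours.

- Stuart and Teckentrup (2018) bound the distance between an exact posterior and one based on an emulator-averaged likelihood. Fu, Couplet and Bousquet (2015) propose sequential designs for a model like ours, fitted by MCMC.
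- The complete model is a Gaussian process latent variable model (Lawrence, 2005) with some known input–output pairs. Such models are often fitted variationally (Titsias and Lawrence, 2010).
- Sampling guarantees exist for nonlinear regression with a Gaussian prior under a quantitative injectivity condition (Nickl and Wang, 2020), and for hierarchical models with finitely many identifiable global parameters (Ascolani and Zanella, 2023).
- Chen et al. (2024) reduce to finite dimension when the likelihood depends on finitely many *linear* functionals of the process.

In our setting the shared parameter is a function, it is not identifiable, and the data measure nonlinear functionals of it very accurately. We know of no earlier asymptotically exact formula or sampler for this situation.

The difficulty is that the remainder of a linearization in the emulation error can be far larger than the statistical error $N^{-1/2}$. We show that it nevertheless lies, up to a negligible term, in the range of the linear part. A small change of variables then removes it. This resembles the range invariance condition of deterministic inverse problems (Kaltenbacher, 2024), and the sampler is related to randomize-then-optimize (Bardsley et al., 2014). Here the condition is proved, and it comes from the roughness of the sample path.

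Sections 2 and 3 describe the model and the emulator, and state the Markov inequality. Section 4 recalls the two mixed meta-models. Section 5 gives the formula and the sampler, and Section 6 their guarantees. Section 7 discusses the limits of the results. All proofs are in the Appendix.

## 2 Mixed model and notations

Each of $N$ individuals is observed at the same $n$ times. Writing $f(\psi)\in\mathbb R^n$ for the solver output at these times, the model is
$$
y_i=f(\psi_i)+\sigma_\theta\,\varepsilon_i,\qquad \varepsilon_i\sim_{iid}\mathcal N(0,I_n),\qquad \psi_i\sim_{iid}\pi_\theta , \tag{1}
$$
with $f$, $(\psi_i)$ and $(\varepsilon_i)$ independent. Put $\mathbf y=(y_i)_{i\le N}$ and $\boldsymbol\psi=(\psi_i)_{i\le N}$. The true population parameter is $\theta_0\in\Theta$.

**(H1)** Each $\pi_\theta$ is a density on $\mathcal X=[0,1]^d$. Both $\pi_\theta$ and $\sigma_\theta$ are bounded above and below by positive constants, uniformly in $\theta$.

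An example is a truncated $\mathcal N(\mu,\Omega)$ law, with $\theta=(\mu,\Omega,\sigma^2)$ in a compact set of nondegenerate values. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2I_n)$ density and often drop the index $\theta$. The supremum norm on a set $E$ is $\|\cdot\|_E$. The dimensions $d$ and $n$ are arbitrary and fixed.

## 3 Meta-model

### 3.1 Conditioned process

There is one emulator for each observation time, as in the simulations of Barbillon et al. (2015).

**(H2)** We have $f=H+\zeta$, where $H$ is a known smooth trend. The coordinates of $\zeta$ are independent centred stationary Gaussian processes. Their spectral densities are known and comparable to $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$.

**(H3)** The design $D\subset\mathcal X$ is built by a sequential rule that may use $\mathbf y$, earlier runs and independent randomization. Whatever these are, every point of $\mathcal X$ is within $h$ of $D$, and distinct design points are at least $c_0h^{1+a}$ apart. Moreover $N\le h^{-\beta}$. The constants $c_0>0$, $\beta>0$ and $0\le a<\nu/s$ are fixed.

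For every $c>0$, a quasi-uniform design with at least $N^c$ points satisfies (H3) with $a=0$. All limits are taken as $h\to0$, and probabilities include the randomness of $f$. Set
$$
\omega=\nu-as,\qquad L=\log(1/h),\qquad B=L^{n+1},\qquad \rho=h^\nu B^2,\qquad q=\beta+\nu+1 .
$$

Let $m_D$ and $C_D$ be the kriging mean and covariance. Let $\gamma$ be the law of a centred process $r$ with covariance $C_D$. The reproducing kernel Hilbert space of $\zeta$ is $H^s(\mathcal X)^n$, up to equivalence of norms. That of $\gamma$ is the subspace $\mathcal H_D$ of functions vanishing on $D$. We denote its norm by $|\cdot|$.

We use three standard facts. First, the sampling inequality of Arcangéli et al. (2007) gives
$$
\|u\|_{L^2}\le Ch^s|u|,\qquad \|u\|_\infty\le Ch^\nu|u|\qquad(u\in\mathcal H_D). \tag{2}
$$
Second, $r$ therefore has variances at most $Ch^{2\nu}$, and its increments have variances no larger than those of $\zeta$. Dudley's bound gives $\mathbb E\|r\|_\infty\le Ch^\nu\sqrt L$, so Borell's inequality yields
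$$
\gamma(\|r\|_\infty>\rho/4)\le e^{-cB^4}. \tag{3}
$$
Third, fix a smooth $b\ge0$ supported in the unit ball, with $b(0)=1$. If the balls with centres $x_j$ and radius $\ell\le1$ are disjoint, then scaling and interpolation between integer orders give
$$
\Big\|\sum_jc_j\,b\big((\cdot-x_j)/\ell\big)\Big\|_{H^s}\le C\ell^{-\nu}\Big(\sum_jc_j^2\Big)^{1/2}. \tag{4}
$$

### 3.2 A Markov inequality on the range of the process

Let $E=f(\mathcal X)\subset\mathbb R^n$, and let $E^\delta$ be its closed $\delta$-neighbourhood. Let $\mathcal O$ be the centred ball of radius $\|f\|_\infty+1$.

**Proposition 1.** *Assume (H2). For every $q'>0$ there is an integer $J$ with the following property. Almost surely, for all small enough $t>0$ and all smooth $G:\mathbb R^n\to\mathbb R$,*
$$
\|\nabla G\|_{E^{t^2}}\le t^{-1}\|G\|_E+t^{q'}\|G\|_{C^J(\mathcal O)} .
$$

When $n>d$ and $\nu$ is large, $E$ is a differentiable surface of positive codimension. The values of $G$ on this surface still control its normal derivatives. This is false for a flat surface. Passing from local polynomial inequalities to inequalities for smooth functions is a classical idea (Jonsson and Wallin, 1984; Bos and Milman, 1995). What we need, and prove, is a local inequality on $E$ whose exponent does not depend on the degree.

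## 4 Two mixed meta-models

The likelihood of the complete mixed meta-model is
$$
p_D(\mathbf y;\theta)=\int\prod_{i=1}^N\Big\{\int_{\mathcal X}\varphi_\sigma\big(y_i-m_D(\psi)-r(\psi)\big)\pi(\psi)\,d\psi\Big\}\,\gamma(dr).
$$
Integrating out $r$ first gives the $Nd$-dimensional integral of Barbillon et al. (2015). Their intermediate likelihood is
$$
\bar p_D(\mathbf y;\theta)=\prod_{i=1}^N\bar p_i,\qquad 
\bar p_i=\int_{\mathcal X}\mathcal N\big(y_i;\,m_D(\psi),\,\sigma^2I_n+C_D(\psi,\psi)\big)\pi(\psi)\,d\psi .
$$
Define
$$
G_i(x)=\frac{\varphi_\sigma(y_i-x)}{\bar p_i},\qquad X_i(r)=\int_{\mathcal X}G_i(m_D+r)\,\pi .
$$
Then $\int X_i\,d\gamma=1$ and $p_D/\bar p_D=\int\prod_iX_i\,d\gamma$.

The posterior of $r=f-m_D$ at $\theta$ is proportional to $\prod_iX_i(r)\,\gamma(dr)$. Given $r$ and $\mathbf y$, the $\psi_i$ are independent, with densities proportional to $G_i(m_D+r)\pi$. A sequential design does not change these formulas; see the proof of Lemma 1.

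## 5 Likelihood evaluation and simulation

### 5.1 The likelihood formula

For continuous $u:\mathcal X\to\mathbb R^n$, define $Au\in\mathbb R^N$ by
$$
(Au)_i=\int_{\mathcal X}\langle\nabla G_i(m_D),u\rangle\,\pi .
$$
Let $A^*$ be the adjoint of $A:\mathcal H_D\to\mathbb R^N$. The matrix $K=AA^*$ has entries
$$
K_{ij}=\iint\nabla G_i(m_D(\psi))^{\mathsf T}\,C_D(\psi,\psi')\,\nabla G_j(m_D(\psi'))\,\pi(\psi)\pi(\psi')\,d\psi\,d\psi'.
$$
Our formula is
$$
\widehat p_D(\mathbf y;\theta)=\frac{\bar p_D(\mathbf y;\theta)}{\sqrt{\det(I+K)}}\;
\max_{x\in\mathbb R^N,\ |x|\le2B}\ e^{-|x|^2/2}\prod_{i=1}^N\big(1+(K^{1/2}x)_i\big)_+ . \tag{5}
$$
It involves integrals of dimension at most $2d$ and the maximization of a log-concave function.

### 5.2 The simulation step

Let $(\lambda_j^2,g_j)_{j\le k}$ be the eigenpairs of $K$ with $\lambda_j>h^q$, the $g_j$ being orthonormal. The functions $e_j=A^*g_j/\lambda_j$ form an orthonormal basis of a subspace $V\subset\mathcal H_D$, which we identify with $\mathbb R^k$. Put
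$$
A^+x=\sum_{j\le k}\lambda_j^{-1}\langle g_j,x\rangle e_j,\qquad 
\Gamma=\operatorname{diag}(1+\lambda_j^2)_{j\le k},\qquad
\Phi(z)=\sum_i\log\big(1+(Az)_i\big)-\tfrac12|z|^2 .
$$
Let $\chi(r)$ be the pointwise projection of $r$ on the centred ball of radius $\rho$ in $\mathbb R^n$. With $X=(X_i)_{i\le N}$, define
$$
R(r)=X(\chi(r))-\mathbf 1-A\chi(r),\qquad S(r)=A^+R(r).
$$

**Algorithm 1 (direct simulation for the complete mixed meta-model).**

1. **Maximization step.** Compute the maximizer $\hat z$ of $\Phi$ on $\{z\in V:|z|\le2B\}$.
2. **Gaussian step.** Draw independently $z\sim\mathcal N(\hat z,\Gamma^{-1})$ and $r^0\sim\gamma$. Set $w=r^0-A^+Ar^0$.
3. **Correction step.** Solve $v=z-S(v+w)$ by fixed-point iteration, starting from $z$. Set $r=v+w$.
4. **Individual step.** Draw the $\psi_i$ independently, with densities proportional to $G_i(m_D+r)\pi$.

Step 4 is the simulation step of an ordinary mixed model. No step calls the solver. We treat integrals of dimension at most $2d$, the draw from $\gamma$ and the $d$-dimensional draws as exact operations.

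## 6 Convergence to the complete likelihood and posterior

Call $\theta$ *plausible* if
$$
\max\{p_D(\mathbf y;\theta),\widehat p_D(\mathbf y;\theta)\}\ge e^{-B^2/6}\sup_{\theta'}p_D(\mathbf y;\theta').
$$
The factor $e^{-B^2/6}$ is smaller than every power of $h$. At any other $\theta$, both the likelihood and its approximation are thus negligible.

**Theorem 1.** *Assume (H1)–(H3), and let $0<\eta<\omega$. With probability tending to one, $\theta_0$ is plausible, and the following hold simultaneously for all plausible $\theta$.*

1. *The relative error satisfies $|\widehat p_D(\mathbf y;\theta)/p_D(\mathbf y;\theta)-1|\le h^{\omega-\eta}$.*
2. *The dimension $k$ is $O(L^n)$, and the iteration of Step 3 is a contraction. The output $(r,\boldsymbol\psi)$ of Algorithm 1 is within $h^{\omega-\eta}$ of the posterior at $\theta$ in total variation.*
3. *The same bound holds for $\boldsymbol\psi$ if Step 3 is stopped after $\lceil\beta/\omega\rceil$ iterations.*

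No identifiability of $\theta$ or injectivity of $f$ is assumed, and no initial estimate is needed. Formula (5) can therefore replace the complete likelihood in inference.

**Corollary 1.** *Under the same assumptions, let $\Pi$ be a fixed probability measure on $\Theta$.*

1. *With probability tending to one, any maximizer $\hat\theta$ of $\widehat p_D$ satisfies $p_D(\mathbf y;\hat\theta)\ge(1-2h^{\omega-\eta})\sup_\theta p_D(\mathbf y;\theta)$.*
2. *For $0<\delta<1$, the set $\{\theta:\widehat p_D(\mathbf y;\theta)\ge\delta\int\widehat p_D\,d\Pi\}$ contains $\theta_0$ with probability at least $1-\delta-o(1)$.*
3. *If $\theta_0\sim\Pi$, the probability measure proportional to $\widehat p_D\,d\Pi$ is within $O_P(h^{\omega-\eta})$, in total variation, of the posterior of $\theta$ given the data and the runs.*

The set in part 2 is the mixture likelihood-ratio set of Robbins (1970).

The next result shows that three simpler methods fail in regimes covered by Theorem 1. A *sweep* is a kernel $P=P_1\cdots P_N$, where $P_i$ changes only $\psi_i$ and preserves the posterior of $\boldsymbol\psi$. The simulation step of Barbillon et al. (2015) has this form. Its spectral gap is
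$$
\operatorname{Gap}(P)=\inf_F\frac{\mathbb E\{F(\boldsymbol\psi')-F(\boldsymbol\psi)\}^2}{2\operatorname{Var}F(\boldsymbol\psi)},
$$
where $\boldsymbol\psi$ follows the posterior and $\boldsymbol\psi'\sim P(\boldsymbol\psi,\cdot)$.

**Proposition 2.** *Assume (H1)–(H3) with $a=0$ and a design that does not use $\mathbf y$. Take $\theta=\theta_0$.*

1. *If $Nh^{2s}\to\infty$, then $p_D/\bar p_D\to\infty$ in probability.*
2. *If $Nh^{2s}\to\infty$, then every sweep has $\operatorname{Gap}(P)=O_P\big(1/(Nh^{2s})\big)$.*
3. *If $Nh^{4s}\to\infty$, the total variation distance from the posterior of $f$ to the set of all Gaussian measures tends to one in probability.*

## 7 Concluding remarks

Under (H1)–(H3), the dependence between individuals is handled by a concave maximization in polylogarithmic dimension and a bounded number of corrections to one emulator path. This answers, in this setting, the first question of Barbillon et al. (2015). It also addresses their second question: draws from Algorithm 1 may guide the choice of new runs, provided the final design satisfies (H3). We do not analyse an infinite SAEM recursion with a changing design.

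The results concern data generated by the complete model, with $f$ a sample path. They make no claim for a fixed function in the reproducing kernel space, for which Proposition 1 can fail. Gaussian kernels, estimated kernel parameters, unbounded random effects and individual observation times are not covered. The guarantees are asymptotic, and we have not tested the method numerically.

## Appendix

We use two further published results.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). Let $F$ be a polynomial of degree at most $J$, let $\mathcal C\subset\mathbb R^n$ be a convex body, and let $\mathcal C'\subset\mathcal C$ have positive volume. Then $\|F\|_{\mathcal C}\le(4n\operatorname{vol}\mathcal C/\operatorname{vol}\mathcal C')^J\|F\|_{\mathcal C'}$.
- **Gaussian Poincaré and concentration inequalities** (see Bogachev, 1998). Suppose $|F(r+u)-F(r)|\le|u|$ for all $r$ and all $u\in\mathcal H_D$. Then $\operatorname{Var}_\gamma F\le1$ and $\gamma(F>\mathbb EF+t)\le e^{-t^2/2}$ for $t>0$.

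### Proof of Proposition 1

By Kolmogorov's criterion, $f\in C^{\nu'}(\mathcal X)$ almost surely for all $\nu'<\nu$. Put $\alpha=\min(\nu,1)/2$ and $b_0=\nu+2$.

**Step 1: polynomials.** Fix $J\ge1$. We claim that almost surely, for all small dyadic $\ell$, all dyadic cubes $Q\subset\mathcal X$ of side $\ell$ and all polynomials $P$ of degree at most $J$,
$$
\|\nabla P\|_{f(Q)}\le\ell^{-b_0}\|P\|_{f(Q)} . \tag{6}
$$

Write $Q=x+\ell[0,1]^d$ and $J'=J\lceil\nu\rceil$. Fix a set $U_0\subset[0,1]^d$ on which Lagrange interpolation of degree $\lceil\nu\rceil$ is uniquely solvable. Let $I$ interpolate $u\mapsto f(x+\ell u)$ on $U_0$, and put
$$
\xi(u)=\ell^{-\nu}\{f(x+\ell u)-I(u)\}.
$$
By Hölder regularity, almost surely $\|\xi\|_\infty\le\Xi:=\ell^{-1/(2nJ')}$ for all small $\ell$ and all $Q$.

Fix finite sets $U_1,\dots,U_M\subset[0,1]^d$, disjoint from each other and from $U_0$. Choose them so that no nonzero polynomial of degree at most $J'$ vanishes on any one of them. For each coordinate, the variance of a linear combination of values of $f$ is the squared norm of that functional on the reproducing kernel space. Testing against the bumps (4) shows that the values of $f$ on $x+\ell(U_0\cup\dots\cup U_M)$ have covariance at least $c\ell^{2\nu}$ times the identity. Hence, for any $u_j\in U_j$, the vector $(\xi(u_j))_{j\le M}$ has a density bounded independently of $Q$ and $\ell$.

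Let $\mathcal P$ be the space of polynomials $F(u,v)$ on $\mathbb R^d\times\mathbb R^n$ of degree at most $J'$, with the Euclidean norm of the coefficients. Fix $F\in\mathcal P$ with $\|F\|=1$. By equivalence of norms, each $U_j$ contains a point $u_j$ such that $F(u_j,\cdot)$ has supremum at least $c$ on the unit ball. The Remez inequality gives
$$
\operatorname{vol}\{|v|\le\Xi:\ |F(u_j,v)|\le2\ell\}\le C\,\Xi^n\ell^{1/J'}=C\ell^{1/(2J')} .
$$
Therefore
$$
\mathbb P\Big(\|\xi\|_\infty\le\Xi,\ \sup_u|F(u,\xi(u))|\le2\ell\Big)\le C_M\,\ell^{M/(2J')} .
$$

On $[0,1]^d\times\{|v|\le\Xi\}$, every $F\in\mathcal P$ and its gradient are bounded by $C\Xi^{J'}\|F\|\le\ell^{-1}\|F\|$. Take an $\ell^2$-net of the unit sphere of $\mathcal P$, with at most $(3\ell^{-2})^{\dim\mathcal P}$ elements. Choose $M>2J'(2\dim\mathcal P+d)$. Apply a union bound over the net and the $\ell^{-d}$ cubes, then the Borel–Cantelli lemma. Almost surely, for all small $\ell$ and all $Q$,
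$$
\sup_u|F(u,\xi(u))|\ge\ell\,\|F\|\qquad\text{for every }F\in\mathcal P .
$$
Since this holds for every $F$, it applies to $F(u,v)=P(I(u)+\ell^\nu v)$. We obtain
$$
\ell^\nu\|\nabla P\|_{f(Q)}\le\ell^{-1}\|F\|\le\ell^{-2}\|P\|_{f(Q)},
$$
which is (6).

**Step 2: smooth functions.** The diameter of $f(Q)$ is at most $C\ell^\alpha$. Apply (6) to the degree-$J$ Taylor polynomial of $G$ at each point of $E$:
$$
\|\nabla G\|_E\le\ell^{-b_0}\big(\|G\|_E+C\ell^{\alpha J}\|G\|_{C^{J+1}(\mathcal O)}\big).
$$
Applying this repeatedly to partial derivatives gives, for $j\le J$,
$$
\|\nabla^jG\|_E\le C\ell^{-jb_0}\big(\|G\|_E+\ell^{\alpha J}\|G\|_{C^{2J}(\mathcal O)}\big).
$$
Choose a dyadic $\ell$ with $\ell^{b_0}\asymp t^{1/2}$. Expanding $\nabla G$ around a nearest point of $E$, we get
$$
\begin{aligned}
\|\nabla G\|_{E^{t^2}}&\le C\sum_{j=1}^Jt^{2(j-1)}\|\nabla^jG\|_E+Ct^{2J}\|G\|_{C^{J+1}(\mathcal O)}\\
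&\le Ct^{-1/2}\big(\|G\|_E+t^{\alpha J/(2b_0)}\|G\|_{C^{2J}(\mathcal O)}\big).
\end{aligned}
$$
Since $b_0$ does not depend on $J$, taking $J$ large proves the proposition. ∎

### Two lemmas

Let $\mathcal Y\subset\mathbb R^n$ be the centred ball of radius $\Lambda=C_1\sqrt L$. Since $N\le h^{-\beta}$, we can fix $C_1$ so that $\mathbf y\in\mathcal Y^N$ with probability tending to one.

For $x,y\in\mathcal Y$ we have $|\langle y,x\rangle|/\sigma^2=O(L)$. So for every $C'$ there is $C$ such that, uniformly on $\mathcal Y^2$,
$$
\varphi_\sigma(y-x)=\varphi_\sigma(y)\,e^{-|x|^2/(2\sigma^2)}\sum_{j\le CL}\frac{\langle y,x\rangle^j}{\sigma^{2j}j!}+O(h^{C'}). \tag{7}
$$
Define
$$
p^*(\mathbf y)=\sup_{\sigma,\mu}\prod_i\int\varphi_\sigma(y_i-x)\,\mu(dx),
$$
where $\sigma$ ranges over the interval of (H1) and $\mu$ over all probability measures on $\mathbb R^n$. For all $\theta$ and $r$, we have $\bar p_D\prod_iX_i(r)\le p^*$, and hence $p_D\le p^*$.

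**Lemma 1.** *With probability tending to one, uniformly in $\theta_0$,*
$$
\mathbf y\in\mathcal Y^N,\qquad\|f-m_D\|_\infty\le\rho,\qquad p_D(\mathbf y;\theta_0)\ge e^{-CB}p^*(\mathbf y). \tag{8}
$$
*If $\theta_0\sim\Pi$, the last inequality also holds for $\int p_D\,d\Pi$.*

*Proof.* We combine the normalized maximum likelihood of Shtarkov (1987) with a moment discretization, in the spirit of Ghosal and van der Vaart (2001).

Let $\mathbf y\in\mathcal Y^N$. Projecting $x$ on $\mathcal Y$ does not decrease any $\varphi_\sigma(y_i-x)$, so we may restrict $\mu$ to $\mathcal Y$. The mixture density is then at least $h^C$ on $\mathcal Y$. By (7), up to $O(h^{C'})$, it is an $h^{-C}$-Lipschitz function of $\sigma$ and of the $O(L^n)$ numbers
$$
\int(x/\Lambda)^{\mathbf j}e^{-|x|^2/(2\sigma^2)}\mu(dx)\in[-1,1],\qquad|\mathbf j|\le CL .
$$
Partition the range of these parameters into cells whose side is a large power of $h$. There are at most $e^{CB}$ cells. Two mixtures in the same cell have ratio at most $1+1/N$ on $\mathcal Y$. Taking one representative per occupied cell gives
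$$
\mathcal S:=\int_{\mathcal Y^N}p^*\le e^{CB}.
$$

Define a law $\mathbb Q$ as follows. The data have density $p^*/\mathcal S$ on $\mathcal Y^N$ and are independent of $f$, and the design is built by the same rule. On $\{\mathbf y\in\mathcal Y^N\}$,
$$
\frac{d\mathbb P_{\theta_0}}{d\mathbb Q}=\frac{\mathcal S}{p^*(\mathbf y)}\prod_i\int\varphi_{\sigma_{\theta_0}}(y_i-f)\,\pi_{\theta_0}\le\mathcal S .
$$
Under $\mathbb Q$, each new design point and the decision to stop depend only on earlier runs and on variables independent of $f$. By induction over the runs, $f-m_D$ has law $\gamma$ given all observed quantities.

The density of the observed quantities with respect to $\mathbb Q$ is therefore $\mathcal S\,p_D(\mathbf y;\theta_0)/p^*(\mathbf y)$. Bayes' formula gives the posterior stated in Section 4. Within $\{\mathbf y\in\mathcal Y^N\}$, the $\mathbb P_{\theta_0}$-probability that this density is below $h$ is at most $h$. By (3), the probability that $\|f-m_D\|_\infty>\rho$ on that event is at most $\mathcal Se^{-cB^4}$. This proves (8). The same argument applies to $\int\mathbb P_\theta\,\Pi(d\theta)$. ∎

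From now on we work on the event (8), with $f$ in the almost sure event of Proposition 1. Constants, and the meaning of "small $h$", may depend on $f$ but not on $\theta$, $D$ or $\mathbf y$. This suffices because the law of $f$ does not depend on $h$.

By (3) and (8), $\bar p_i\ge\frac12\inf_{x\in\mathcal O}\varphi_\sigma(y_i-x)$. Hence, for each fixed $J$,
$$
\|G_i\|_{C^J(\mathcal O)}\le e^{C\sqrt L},\qquad\|G_i\|_\infty\le h^{-C},\qquad|(Au)_i|\le h^se^{C\sqrt L}|u|\quad(u\in\mathcal H_D). \tag{9}
$$
Multiply (7) by $(y-x)/\sigma^2$ and take $C'$ large. This shows that $A$ is within $h^q$, in operator norm, of an operator of rank $O(L^n)$. By (9), $\lambda_j^2\le N$. Thus
$$
k\le CL^n,\qquad\log\det\Gamma\le CB. \tag{10}
$$

For $g\in\mathbb R^N$, let $G_g$ be the linear combination of $G_1,\dots,G_N$ with coefficient vector $g$.

**Lemma 2.** *For every $\eta'>0$, for small $h$ and all $g\in\mathbb R^N$,*
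$$
\|\nabla^2G_g\|_{E^{2\rho}}\le h^{-(1+a)s-\eta'}\big(|A^*g|+h^q|g|\big).
$$

*Proof.* Let $t=h^{\eta_0}$, with $\eta_0>0$ so small that $2\rho\le t^3$ and $t^{3/\alpha}\ge h^{1/2}$. Put $M=\|\nabla G_g\|_E$. By (9), every fixed $C^J(\mathcal O)$ norm of $G_g$ is at most $h^{-\beta}|g|$. Apply Proposition 1, with $q'$ large, to the partial derivatives of $G_g$:
$$
\|\nabla^2G_g\|_{E^{t^2}}\le Ct^{-1}(M+h^q|g|). \tag{11}
$$
If $M\le h^q|g|$, the lemma follows for $\eta_0<\eta'$. Assume now that $M>h^q|g|$.

Choose $x_0\in\mathcal X$ and a unit vector $e$ with $\nabla G_g(f(x_0))=Me$. Let $Q\subset\mathcal X$ be a cube of side $t^{3/\alpha}$ containing $x_0$. For $\psi\in Q$, Hölder continuity and (8) give $|m_D(\psi)-f(x_0)|\le Ct^3$. By (11),
$$
\langle e,\nabla G_g(m_D(\psi))\rangle\ge M-Ct^2M\ge M/2 .
$$

Put $h_1=h^{1+a}$. By the separation in (H3), $Q$ contains $n_1\ge c\,t^{3d/\alpha}h_1^{-d}$ disjoint balls of radius $ch_1$ that avoid $D$. Let $u\in\mathcal H_D$ be $e$ times the sum of the corresponding bumps. Then $\langle A^*g,u\rangle\ge cMn_1h_1^d$, while (4) gives $|u|\le C\sqrt{n_1}\,h_1^{-\nu}$. Consequently
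$$
|A^*g|\ge cM\,t^{3d/(2\alpha)}h_1^s .
$$
Insert this in (11), and take $\eta_0\{1+3d/(2\alpha)\}<\eta'$. ∎

### Proof of Theorem 1

Fix a small $\eta'\in(0,\eta/3)$, and put $\kappa=h^{\omega-2\eta'}$.

**Step 1: absorbing the remainder.** For each $\psi$, the map
$$
x\mapsto G_g(m_D(\psi)+x)-\langle\nabla G_g(m_D(\psi)),x\rangle
$$
has Lipschitz constant at most $\rho\|\nabla^2G_g\|_{E^{2\rho}}$ on $\{|x|\le\rho\}$. The projection $\chi$ is 1-Lipschitz. So (2) and Lemma 2 give, for all continuous $r$ and all $u\in\mathcal H_D$,
$$
|\langle g,R(r+u)-R(r)\rangle|\le\tfrac\kappa2\big(|A^*g|+h^q|g|\big)|u| . \tag{12}
$$

Take $g=\sum_{j\le k}c_jg_j/\lambda_j$ with $|c|=1$. Then $|A^*g|=1$ and $h^q|g|\le1$. Hence $S$ is $\kappa$-Lipschitz along $\mathcal H_D$. In particular, Step 3 of the algorithm is a contraction.

If $g$ is orthogonal to $g_1,\dots,g_k$, then $|A^*g|\le h^q|g|$. By (12), the map
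$$
U(r)=(I-AA^+)\{Ar+R(r)\}
$$
is therefore $2h^q$-Lipschitz along $\mathcal H_D$.

Write $r=v+w$ with $v=A^+Ar$. Under $\gamma$, the vector $v$ is standard Gaussian in $V$ and independent of $w$. Call $\gamma_\perp$ the law of $w$. For each $w$, the map
$$
v\mapsto z=v+S(v+w)
$$
is a bi-Lipschitz bijection of $V$. When $\|r\|_\infty\le\rho$, we have $X(r)=\mathbf 1+Ar+R(r)$, that is,
$$
X(r)=\mathbf 1+Az+U(r). \tag{13}
$$

**Step 2: a typical set.** By symmetry $\mathbb E_\gamma\chi(r)=0$, so $\mathbb E_\gamma R=\mathbb E_\gamma\{X(\chi(r))-X(r)\}$. By (3) and (9), this is smaller than every power of $h$. The same is then true of $\mathbb E_\gamma S$ and $\mathbb E_\gamma U$.

Apply the Poincaré inequality to each coordinate of $S$ and $U$, and then concentration to the norms. Since $\sqrt k=o(B)$, with $\gamma$-probability at least $1-e^{-B^2}$,
$$
|v|\le\tfrac32B,\qquad|S(r)|\le2\kappa B,\qquad|U(r)|\le2h^q(\sqrt N+2B),\qquad\|r\|_\infty\le\rho/4 . \tag{14}
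$$

Let $W$ be the set of $w$ such that, for every $v'\in V$ with $|v'|\le3B$,
$$
\|v'+w\|_\infty\le\rho,\qquad|S(v'+w)|\le7\kappa B,\qquad\sum_i|U_i(v'+w)|\le h^\nu .
$$
The Lipschitz bounds, (2) and the choice $q=\beta+\nu+1$ show that (14) implies
$$
(z,w)\in\mathcal G:=\{|z|\le2B\}\times W .
$$
Conversely, if $(z,w)\in\mathcal G$, then $|v|\le(|z|+|S(w)|)/(1-\kappa)\le3B$. So the three bounds defining $W$ hold at $r=v+w$.

**Step 3: change of variables.** Let $\mu$ be the image of $\prod_iX_i(r)\,\gamma(dr)$ in the coordinates $(z,w)$. Put
$$
Z=p_D/\bar p_D,\qquad\widehat Z=\widehat p_D/\bar p_D,\qquad Z^*=p^*/\bar p_D .
$$
The total mass of $\mu$ is $Z$. Since $\prod_iX_i\le Z^*$ everywhere,
$$
\mu(\mathcal G^c)\le Z^*e^{-B^2}. \tag{15}
$$

On $\mathcal G$, (9) gives $|(Az)_i|\le h^\nu$. Hence (13) gives
$$
\prod_iX_i(r)=e^{O(h^\nu)}\prod_i\{1+(Az)_i\}.
$$
Also $|v|^2=|z|^2+O(\kappa B^2)$, and the Jacobian of $v\mapsto z$ is $e^{O(k\kappa)}$ almost everywhere. Therefore, on $\mathcal G$,
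$$
\mu(dz,dw)=e^{\Phi(z)+O(\kappa B^2)}(2\pi)^{-k/2}\,dz\,\gamma_\perp(dw). \tag{16}
$$
Since $W$ is not empty, the product estimate also gives
$$
\Phi(z)\le\log Z^*+1-|z|^2/2\qquad(z\in V,\ |z|\le2B). \tag{17}
$$

Removing the singular values below $h^q$ changes the logarithm of the maximum in (5) by $O(\sqrt NBh^q)$. It changes the logarithm of the determinant by at most $Nh^{2q}$. Thus
$$
\widehat Z=e^{\Phi(\hat z)+O(h^\nu)}(\det\Gamma)^{-1/2}. \tag{18}
$$

**Step 4: implausible parameters.** Suppose that $\Phi(\hat z)\le\log Z^*-B^2/4$. The ball $\{|z|\le2B\}$ has volume at most $(4B)^k=e^{o(B^2)}$. By (15), (16) and (18), both $p_D$ and $\widehat p_D$ are at most $e^{-B^2/5}p^*$. By (8), $\theta$ is then not plausible.

On the other hand, (8) and $\sup_\theta p_D\le p^*$ show that $\theta_0$ is plausible.

**Step 5: plausible parameters.** For plausible $\theta$, Step 4 gives $\Phi(\hat z)>\log Z^*-B^2/4$. By (17), $|\hat z|<B$, so $\nabla\Phi(\hat z)=0$. For $|z|\le2B$ and $u\in V$,
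$$
-\nabla^2\Phi(z)[u,u]=|u|^2+\sum_i\frac{(Au)_i^2}{\{1+(Az)_i\}^2}=\{1+O(h^\nu)\}\,|u|_\Gamma^2,
$$
where $|u|_\Gamma^2=\langle u,\Gamma u\rangle$. Hence, on this ball,
$$
\Phi(z)=\Phi(\hat z)-\tfrac12\{1+O(h^\nu)\}\,|z-\hat z|_\Gamma^2 .
$$

The ellipsoid $\{|z-\hat z|_\Gamma\le B\}$ lies in the ball, because $\Gamma\ge I$. On the ellipsoid, the error in the exponent is $O(h^\nu B^2)$. Since $k=o(B^2)$, the rest of $\mathcal G$ has $\mu$-mass at most $e^{-cB^2}\widehat Z$. By (10) and (18), $\widehat Z\ge Z^*e^{-B^2/4-CB}$, so (15) gives $\mu(\mathcal G^c)\le e^{-B^2/2}\widehat Z$. Finally, $\mathcal N(\hat z,\Gamma^{-1})\otimes\gamma_\perp$ gives mass at least $1-e^{-cB^2}$ to the product of the ellipsoid and $W$. Together with (16), these bounds yield
$$
\big\|\widehat Z^{-1}\mu-\mathcal N(\hat z,\Gamma^{-1})\otimes\gamma_\perp\big\|_{TV}\le C\kappa B^2=o(h^{\omega-\eta}). \tag{19}
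$$

Comparing total masses in (19) proves part 1. Algorithm 1 draws from the product measure in (19), inverts the change of variables, and draws $\boldsymbol\psi$ from its exact conditional law. With (10), this proves part 2.

**Step 6: finitely many iterations.** The algorithm draws $(z,w)\in\mathcal G$ with probability at least $1-e^{-cB^2}$. The $j$-th iterate then satisfies $|v_j-v|\le7\kappa^{j+1}B$. By (2), the conditional log-density of each $\psi_i$ changes by at most $C\sqrt L\,h^\nu\kappa^{j+1}B$.

For $j=\lceil\beta/\omega\rceil$ and $\eta'$ small enough, $N\kappa^{j+1}\le h^{\omega/2}$. The law of $\boldsymbol\psi$ therefore changes by $O(h^\nu)$ in total variation. This proves part 3. ∎

### Proof of Corollary 1

Put $\epsilon=h^{\omega-\eta}$. By Theorem 1, $\widehat p_D(\mathbf y;\hat\theta)\ge(1-\epsilon)\sup_\theta p_D$. So $\hat\theta$ is plausible, and a second application of the theorem gives part 1.

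For all $\theta$, Theorem 1 gives
$$
|\widehat p_D-p_D|\le\epsilon\,p_D+e^{-B^2/6}p^* .
$$
Integrating against $\Pi$ and using the last assertion of Lemma 1 proves part 3.

For part 2, put $T=\int p_D\,d\Pi\,/\,p_D(\mathbf y;\theta_0)$. The same bound and (8) give
$$
\frac{\int\widehat p_D\,d\Pi}{\widehat p_D(\mathbf y;\theta_0)}\le(1+o(1))\,T+o(1).
$$
By the proof of Lemma 1, $T$ is a likelihood ratio, so $\mathbb E[T\,\mathbf 1_{\mathbf y\in\mathcal Y^N}]\le1$. Markov's inequality concludes the proof. ∎

### Proof of Proposition 2

Partition $\mathcal X$ into $M\asymp B$ equal cubes $Q_l$. Define $\tau(f)=(\int_{Q_l}f_1\pi)_{l\le M}$, where $f_1$ is the first coordinate of $f$.

Each $Q_l$ contains of the order of $h^{-d}/M$ disjoint balls of radius $ch$ that avoid $D$. For $x\in\mathbb R^M$, test $\langle x,\tau\rangle$ against the sum of the corresponding bumps, with coefficient $x_l$ in $Q_l$. By (4),
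$$
\operatorname{Var}_\gamma\langle x,\tau(r)\rangle\ge c\,h^{2s}|x|^2/M . \tag{20}
$$

On the orthogonal complement of $\tau(V)$, the projections of $\tau(r)$ and $\tau(w)$ agree. This complement has dimension at least $M-k\ge M/2$. By (19), the posterior law of $w$ is $\gamma_\perp$ up to $o(1)$. Anderson's inequality, (20) and the law of large numbers for chi-square variables give a constant $c_1>0$ such that
$$
\sup_{x\in\mathbb R^M}\mathbb P\big(|\tau(f)-x|\le c_1h^s\,\big|\,\mathbf y,\text{runs}\big)\to0\quad\text{in probability}. \tag{21}
$$

**Part 1.** Given the runs, consider $N^{-1}\sum_iy_{i1}-\int m_{D,1}\pi$. Under $\bar p_D$ it is $O_P(N^{-1/2})$. Under $p_D$ it equals $\int r_1\pi+O_P(N^{-1/2})$. By (20) with $x=\mathbf 1$, the Gaussian variable $\int r_1\pi$ has variance at least $ch^{2s}\gg1/N$. The two laws are thus asymptotically singular, so their likelihood ratio diverges under $p_D$.

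**Part 2.** Let $I$ and $I'$ be the first and second halves of $\{1,\dots,N\}$. Put
$$
\tau_I(\boldsymbol\psi)=\frac1{|I|}\sum_{i\in I}\big(y_{i1}\mathbf 1_{Q_l}(\psi_i)\big)_{l\le M},
$$
and define $\tau_{I'}$ likewise. Under model (1), $\mathbb E|\tau_I-\tau(f)|^2\le C/N$, and the same holds for $I'$. The corresponding posterior expectations are therefore $O_P(1/N)$. By (21), the posterior variances of the coordinates of $\tau_I$ sum to at least $ch^{2s}$, with probability tending to one.

Let $\boldsymbol\psi''$ be the state halfway through a stationary sweep from $\boldsymbol\psi$ to $\boldsymbol\psi'$. It follows the posterior. It agrees with $\boldsymbol\psi'$ on $I$ and with $\boldsymbol\psi$ on $I'$. Hence
$$
\tau_I(\boldsymbol\psi')-\tau_I(\boldsymbol\psi)=(\tau_I-\tau_{I'})(\boldsymbol\psi'')-(\tau_I-\tau_{I'})(\boldsymbol\psi),
$$
which has mean square $O_P(1/N)$. Using the coordinates of $\tau_I$ as test functions proves the bound.

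**Part 3.** Put $F(f)=\int f_1^2\pi$ and $\widehat F=N^{-1}\sum_iy_{i1}^2-\sigma^2$. Then $\mathbb E(F-\widehat F)^2\le C/N$. Choose $\delta$ and $\lambda$ with $N^{-1/2}\ll\delta\ll\lambda\ll h^{2s}$. The posterior mass of $\{|F-\widehat F|\le\delta\}$ tends to one in probability.

Consider any Gaussian law for $f$, and let $\Sigma$ be the covariance operator of $f_1$ on $L^2(\pi)$.

- If $\|\Sigma\|\le\lambda$, then $\mathbb E|\tau-\mathbb E\tau|^2\le\lambda\sum_l\int_{Q_l}\pi=\lambda$. This law puts $\tau$ in a ball of radius $c_1h^s$ with probability $1-o(1)$. By (21), the posterior probability of that event is $o_P(1)$.
- If $\|\Sigma\|>\lambda$, expand $f_1$ in an eigenbasis of $\Sigma$. Then $F$ is the square of a Gaussian variable of variance $\|\Sigma\|$, plus an independent term. This law gives mass at most $C\sqrt{\delta/\lambda}$ to $\{|F-\widehat F|\le\delta\}$.

In both cases the total variation distance tends to one, uniformly over Gaussian laws. ∎
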